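# Merit-based Fair Combinatorial Bandit with Anonymous Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the feedback can be weakened in the merit-based fair combinatorial bandit of Chen, Cai, Chen, Zhang and Lui. Their learner is not told when a delayed reward was generated, but it is told which arm generated it. Reward-independent delays then cost an additive term in the fairness regret. We show that without the arm labels the cost becomes multiplicative. Suppose that $L$ of $K$ arms are selected in each of $T$ rounds, only the total arriving reward is observed, and the $q$-quantile of every delay is at most $d$. Up to logarithmic factors, the minimax fairness regret is

$$L\cdot\min\Big\{T,\ (1-q)T+Kd+\min\big(\sqrt{KdT},\,K^{1/3}T^{2/3}\big)\Big\}.$$

The rate is the same for reward-independent and reward-dependent delays. The multiplicative cost already appears for two Bernoulli arms with a common, known geometric delay. We also prove that no algorithm attains the rate for all $d$ at once.

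## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a learner selects several arms per round and learns from their rewards. These rewards often arrive late and cannot be traced to their source. An advertiser, for example, may see daily sales without knowing which ad led to which purchase. A crowdsourcing platform may see the revenue from finished work without a breakdown by worker.

Such platforms may also want to give each ad or worker exposure in proportion to its merit. Chen et al. [2] showed that this is compatible with unrestricted delays. Their feedback has no time stamps, but it is reported separately for each arm. For a fixed number of arms and reward-independent delays of median $d$, their fairness regret is $\widetilde O(\sqrt T+d)$.

There is reason to hope that the arm labels can be dropped too. For reward maximization, Pike-Burke et al. [12] obtained regret $\widetilde O(\sqrt T+d)$ from the total arriving reward alone, where $d$ is the mean delay. Their learner, however, holds one arm for long stretches. A fair learner must draw its arms afresh in every round, and the delay averages these draws out before they reach the feedback.

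**Main contributions.** We determine the price of this conflict.

First, we give a two-arm example in which removing only the labels raises the fairness regret from $\widetilde O(\sqrt T+d)$ to $\Omega(\min\{\sqrt{dT},T^{2/3}\})$.

Second, we prove a lower bound in terms of $K,L,T$ and the delay quantile, and match it up to logarithmic factors with two algorithms. The algorithms allow reward-dependent delays. Given a bound $d$ on the quantile, they replace the term $KLd\sqrt T$ in the reward-dependent bound of [2] by at most $L(\sqrt{KdT}+Kd)$, while using less feedback.

Third, we prove that knowledge of the delays, which [2] does not need, becomes necessary.

## 2 Related work

**Delayed bandit** With arm labels, stochastic delays have an additive cost [6], which can be expressed through quantiles [8]. Han [5] refines the quantile bounds for reward-dependent delays without time stamps. Manegueu et al. [11] exploit the confusion between a zero reward and a missing one, and our term $(1-q)T$ comes from their obstruction. Our feedback model and the use of long blocks are due to Pike-Burke et al. [12]. Cesa-Bianchi et al. [1] obtain the rate $\sqrt{dKT}$ for anonymous feedback with adversarial losses. All our instances are stochastic.

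**Bandit with fairness constraints** Wang et al. [15] introduced the fairness regret used here, and Chen et al. [2] extended it to multiple plays and delays. Their fairness lower bounds concern degenerate merit functions. Sharma et al. [13] prove an $\Omega(T^{2/3})$ fairness bound for Shapley-type merits under full-bandit feedback. Their difficulty lies in an unknown set function. Our rewards are additive, and the exponent $2/3$ is caused by the delay.

**Techniques** We bound mutual information by the loss of a sequential predictor, as in Yang and Barron [16]. One predictor is online gradient descent [17]. The other is a discrete version of time–bandwidth counting [9]. Our first algorithm adapts correlation analysis from system identification [10].

## 3 Fair CMAB with Anonymous Delayed Feedback

Let $2L\le K\le T$. In round $t$, arm $a\in[K]$ has a reward $R_{t,a}\in[0,1]$ of mean $\mu_a$ and a delay $D_{t,a}\in\{0,1,\dots,\infty\}$. The pairs $(R_{t,a},D_{t,a})$ are independent, and their law depends only on $a$. The delays are *reward-independent* if the two members of each pair are also independent.

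In round $t$ the learner uses its history to choose a distribution on $L$-subsets of $[K]$, and draws $A_t$ from it with fresh randomness. Let $p_{t,a}$ be the probability of $a\in A_t$ under this distribution. The learner then observes only

$$Y_t=\sum_{s\le t}\sum_{a\in A_s}R_{s,a}\mathbf 1\{s+D_{s,a}=t\}.$$

The algorithms of [2] instead read each arm's share of this sum and its number of arrivals.

For a merit function $f$, the optimal fair policy and the fairness regret are

$$p^*_a(\mu)=\frac{Lf(\mu_a)}{\sum_b f(\mu_b)},\qquad \mathrm{FR}_T=\sum_{t=1}^T\|p_t-p^*(\mu)\|_1 .$$

The reward regret of [2] is at most $\mathrm{FR}_T$, so our upper bounds cover it too.

**Assumption 1.** There are $\lambda,\kappa,M>0$ such that $f\ge\lambda$ and $\kappa(y-x)\le f(y)-f(x)\le M(y-x)$ for $0\le x\le y\le1$.

**Assumption 2.** There is $\gamma>0$ such that $p^*_a(\mu)\le1-\gamma$ for all $a$ and $\mu\in[0,1]^K$.

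The slope $\kappa$ is used only in the lower bounds. Assumption 2 is the strict form of [2, Assumption 1(ii)], and is automatic when $L=1$. With $\rho=1+M/\lambda$ we have $L/(\rho K)\le p^*_a\le\rho L/K$. The positive constants $c,C$ depend only on $\lambda,\kappa,M,\gamma$ and may change from line to line.

For $q\in(0,1]$ and an integer $d\ge1$, let $\mathcal E(q,d)$ be the class of instances with $\mathbb P(D_{t,a}\le d)\ge q$ for every arm. In the notation of [2], this is the condition $d^*(q)\le d$. Put

$$\Phi=\min\Big\{T,\ (1-q)T+Kd+\min\big(\sqrt{KdT},\,K^{1/3}T^{2/3}\big)\Big\}.$$

**Theorem 3.** *Under Assumptions 1 and 2,*

$$\frac{cL\Phi}{\log^4T}\ \le\ \inf_{\text{learner}}\ \sup_{\mathcal E(q,d)}\mathbb E[\mathrm{FR}_T]\ \le\ CL\Phi\log T .$$

*The same bounds hold if the supremum is restricted to reward-independent delays.*

The theorem combines Theorems 6, 8 and 9 with the trivial bound $\mathrm{FR}_T\le2LT$. All proofs are in Appendix A. For $q=1$ it gives three regimes.

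| Delay bound | Minimax fairness regret, up to logarithms |
|---|---|
| $d\le(T/K)^{1/3}$ | $L\sqrt{KdT}$ |
| $(T/K)^{1/3}\le d\le(T/K)^{2/3}$ | $LK^{1/3}T^{2/3}$ |
| $(T/K)^{2/3}\le d\le T/K$ | $LKd$ |

**Remark 4.** As in [2, 15], $p_t$ is conditional on the past. A learner that repeats an earlier fair draw is acting deterministically and is charged for it. The lower bounds rely on this.

## 4 Lower Bounds for Reward-independent Delays

### 4.1 A two-arm example

Our first bound withholds only the labels from the feedback of [2].

**Theorem 5.** *Let $K=2$ and $L=1$. Let both arms have Bernoulli rewards and reward-independent delays with $\mathbb P(D\ge j)=e^{-j/d}$. Suppose the learner knows this law and sees each arriving reward separately, zeros included, but without its arm or round of origin. Then for some pair of means,*

$$\mathbb E[\mathrm{FR}_T]\ge c\min\{\sqrt{dT},\,T^{2/3}\}.$$

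In this environment, fairness regret with labels [2, Theorem 6] and ordinary regret without labels [12] are both $\widetilde O(\sqrt T+d)$. For $T^{1/3}\le d\le T^{1/2}$, either difficulty alone therefore leaves the rate at $\sqrt T$, while the two together force $T^{2/3}$.

To see why, take means $\frac12\pm\varepsilon$. About $d$ rewards are pending at any time, and under fair play the shares of the two arms among them differ by about $d^{-1/2}$. An arrival then carries information of order $\varepsilon^2/d$. Holding one arm raises this to $\varepsilon^2$, at a constant cost per round.

### 4.2 General $K$ and $L$

**Theorem 6.** *For every learner there is an instance in $\mathcal E(q,d)$ with reward-independent delays on which $\mathbb E[\mathrm{FR}_T]\ge cL\Phi/\log^4T$.*

The usual decomposition of divergence by arms is unavailable, since the observations depend on a hidden set of pending rewards. We instead construct a predictor that does not know the instance and yet forecasts the feedback almost as well as one that does. The feedback therefore says little about the instance.

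### 4.3 Unknown delays

**Theorem 7.** *Let $K=2$, $L=1$ and $U\ge\sqrt T$. Suppose a learner has $\mathbb E[\mathrm{FR}_T]\le U$ on every instance without delays. Then on some instance with reward-independent delays bounded by $\lceil\sqrt T\rceil$,*

$$\mathbb E[\mathrm{FR}_T]\ge \frac{cT}{\sqrt U\log T}-2U .$$

Regret $\widetilde O(\sqrt T)$ without delays thus forces regret $\widetilde\Omega(T^{3/4})$ on a class whose minimax rate is $T^{2/3}$.

## 5 Algorithms for Reward-dependent Delays

Both algorithms take $d$ as input, but not $q$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^K$. Since $|A_t|=L$, comparing selections reveals only $\Pi\mu$. Given an estimate $\hat\theta$ of $\Pi\mu$, and an estimate $\bar y$ of $\langle p,\mu\rangle$ for some $p$ with sum $L$, we set

$$\hat\mu=\operatorname{clip}_{[0,1]}\Big(\hat\theta+\frac{\bar y-\langle p,\hat\theta\rangle}{L}\,\mathbf 1\Big).\tag{1}$$

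### 5.1 FCC Algorithm

*Fair Cross-Correlation* (FCC) always plays its current estimate of the fair policy. It learns by correlating each random draw with the change in feedback that follows.

It draws sets by dependent rounding [4]. A rounding step takes two fractional coordinates and makes the mean-zero transfer of mass between them that leaves at least one integral. We fix the order of the steps as follows. Split the arms uniformly at random into groups of size $g=\max\{2,\lfloor K/(\rho L)\rfloor\}$, with at most one smaller group. Round inside each group until it has at most one fractional coordinate, and then finish in index order. Write $\boldsymbol\Sigma(p)$ for the covariance matrix of the resulting vector $\mathbf 1_A$, and $\boldsymbol\Sigma(p)^+$ for its pseudoinverse. Both are determined by $p$.

> **Algorithm 1: FCC.** Set $m=d+1$ and $\hat\mu=0$. For epochs $i=1,2,\dots$, until round $T$:
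> 1. Let $\tau$ be the first round of the epoch, $n=2^iKm$ and $p=p^*(\hat\mu)$.
> 2. For $n+3m$ rounds, draw $A_t$ by rounding $p$.
> 3. For $s\in\mathcal T=[\tau+2m,\tau+2m+n)$, let $W_s=\sum_{j=0}^{m-1}(Y_{s+j}-Y_{s-m+j})$.
> 4. Let $\hat\theta=\frac1n\boldsymbol\Sigma(p)^+\sum_{s\in\mathcal T}(\mathbf 1_{A_s}-p)W_s$ and $\bar y=\frac1n\sum_{s\in\mathcal T}Y_s$.
> 5. Update $\hat\mu$ by (1).

**Theorem 8.** *If $Kd^3\le T$, then on every instance in $\mathcal E(q,d)$, FCC satisfies*

$$\mathbb E[\mathrm{FR}_T]\le CL\big((1-q)T+\sqrt{KdT}\big).$$

### 5.2 FBE Algorithm

For longer delays it is cheaper to be unfair for a while. *Fair Block Exploration* (FBE) holds random sets fixed and then commits.

> **Algorithm 2: FBE.** Set $\ell=d+\lceil(T/K)^{2/3}\rceil$ and $n=\lceil32K\log T\rceil$. Until round $T$:
> 1. For $i=1,\dots,2n$, play an independent uniform $L$-subset $S_i$ for $2\ell$ rounds. Let $z_i$ be the average of $Y_t$ over the last $\ell$ of them.
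> 2. Let $\hat\theta$ be the minimum-norm least-squares solution of $\langle\mathbf 1_{S_{2i}}-\mathbf 1_{S_{2i-1}},\theta\rangle=z_{2i}-z_{2i-1}$, $i\le n$.
> 3. Compute $\hat\mu$ by (1), with $p$ the average of the $\mathbf 1_{S_i}$ and $\bar y$ the average of the $z_i$.
> 4. Play $p^*(\hat\mu)$ in all remaining rounds.

**Theorem 9.** *On every instance in $\mathcal E(q,d)$, FBE satisfies*

$$\mathbb E[\mathrm{FR}_T]\le CL\big((1-q)T+(Kd+K^{1/3}T^{2/3})\log T\big).$$

For comparison, [2, Theorem 8] gives $\widetilde O\big(KL((1-q)T+d\sqrt T)\big)$ with labels. The rate $L\Phi$ is smaller in both $K$ and $d$. In exchange, we use the value of $d$, the margin $\gamma$ and independence across arms.

## 6 Examples of Delay Distributions

We apply the bounds to three delay families from the experiments of [2], with $K$ and $L$ fixed.

**Geometric delays.** The law in Theorem 5 belongs to $\mathcal E(1-1/T,\lceil d\log T\rceil)$. By Theorem 3, that lower bound is tight up to logarithms whenever $d\le T^{2/3}$.

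**Packet-loss delays.** Unknown arm-dependent loss probabilities force linear regret (Appendix A.2, Part 4). The argument also works when per-arm sums are observed, so the arrival counts are indispensable in [2, Theorem 6].

**Pareto delays.** With labels and reward independence, [2] gives $\widetilde O(\sqrt T)$ for every tail index. Without labels, no polynomial tail bound suffices for this rate.

**Corollary 10.** *Over instances with $\mathbb P(D_{t,a}>j)\le j^{-\alpha}$ for all $a$ and $j\ge1$, the minimax fairness regret is $\widetilde\Theta(T^{(\alpha+1)/(2\alpha+1)})$ for $\alpha\ge1$ and $\widetilde\Theta(T^{2/3})$ for $\frac12\le\alpha\le1$. This holds with or without reward independence.*

## 7 Conclusion & Future Work

Arm labels are what makes delay an additive cost in merit-based fair bandits. Without them, the fairness regret grows like $\sqrt d$, stays flat over a polynomial range of delays, and then grows linearly.

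Our bounds differ by at most a factor $\log^5T$, and we have not optimized the dependence on $f$ and $\gamma$. It remains open to find the rate for Pareto tails with $\alpha<1/2$, and to treat $L>K/2$.

## References

[1] N. Cesa-Bianchi, C. Gentile, Y. Mansour. Nonstochastic bandits with composite anonymous feedback. COLT, 2018.

[2] Z. Chen, K. Cai, Z. Chen, J. Zhang, J. C. S. Lui. Merit-based fair combinatorial semi-bandit with unrestricted feedback delays. arXiv:2407.15439, 2024.

[3] L. Dümbgen, J. A. Wellner. The density ratio of Poisson binomial versus Poisson distributions. arXiv:1910.03444.

[4] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. J. ACM, 2006.

[5] Z. Han. Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494, 2026.

[6] P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.

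[7] I. Kontoyiannis, P. Harremoës, O. Johnson. Entropy and the law of small numbers. IEEE Trans. Inf. Theory, 2005.

[8] T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.

[9] H. J. Landau, H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty III. Bell Syst. Tech. J., 1962.

[10] L. Ljung. *System Identification: Theory for the User*. Prentice Hall, 1999.

[11] A. G. Manegueu, C. Vernade, A. Carpentier, M. Valko. Stochastic bandits with arm-dependent delays. ICML, 2020.

[12] C. Pike-Burke, S. Agrawal, C. Szepesvári, S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. ICML, 2018.

[13] S. Sharma, S. Jain, S. Dhamal. Meritocratic fairness via $K$-Shapley values in budgeted combinatorial bandits with full-bandit feedback. arXiv:2605.00762, 2026.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

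[15] L. Wang, Y. Bai, W. Sun, T. Joachims. Fairness of exposure in stochastic bandits. ICML, 2021.

[16] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Ann. Statist., 1999.

[17] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Proofs of the Theorems

### A.1 Proof of Theorem 5

We begin with a reduction for general $K$ and $L$. Let $k=\lfloor K/2\rfloor$ and draw $\sigma$ uniformly from $\{\pm1\}^k$. Arm $2i-1$ is *favored* if $\sigma_i=1$, and arm $2i$ is favored otherwise. Favored arms have mean $\mu^+$ and all others have mean $\mu^-<\mu^+$. Then $p^*$ takes two values. Their difference $\Delta$ does not depend on $\sigma$, and Assumption 1 gives

$$cL(\mu^+-\mu^-)\le k\Delta\le CL(\mu^+-\mu^-).\tag{2}$$

Put $v_{t,i}=p_{t,2i-1}-p_{t,2i}$. For a horizon $n\le T$, let $F=\mathbb E[\mathrm{FR}_n]$ and $V=\mathbb E\sum_{t\le n}\sum_i|v_{t,i}|$. Let $I$ be the mutual information between $\sigma$ and the history, in nats. If $P_\sigma$ is the law of the history given $\sigma$, then $I\le\mathbb E_\sigma\mathrm{KL}(P_\sigma\|Q)$ for every law $Q$.

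**Lemma 11.** *If $F\le k\Delta n/4$, then $V\le2k\Delta n$ and $I>k/8$.*

*Proof.* Pair $i$ contributes at least $\sum_t|v_{t,i}-\sigma_i\Delta|$ to the regret, so $V\le F+k\Delta n$. If the sign of $\sum_tv_{t,i}$ is not $\sigma_i$, this contribution is at least $\Delta n$. These signs therefore estimate the $\sigma_i$ with average error probability at most $1/4$. Independence of the $\sigma_i$ and Fano's inequality give $I\ge k(\log2-h_2(1/4))>k/8$, where $h_2$ is the binary entropy. ∎

Now let $k=1$, $n=T$ and $\mu^\pm=\frac12\pm\varepsilon$, where $\varepsilon=c_0\min\{\sqrt{d/T},T^{-1/3}\}$ for a small constant $c_0$. Write the delay of pull $s$ as $\lfloor E_s\rfloor$, with the $E_s$ independent exponentials of mean $d$. We also give the learner the real arrival times $s+E_s$, which can only help it.

Let $x_s=1$ if arm 1 is pulled in round $s$, and $x_s=-1$ otherwise. For real $u$, put

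$$N(u)=\sum_{s\le u}\mathbf 1\{s+E_s>u\},\qquad X(u)=\sum_{s\le u}x_s\mathbf 1\{s+E_s>u\}.$$

Let $Q$ be the law of the history when both means are $\frac12$. Condition on the history and on the origins of all earlier arrivals. By memorylessness, arrivals occur at rate $N(u-)/d$, and each comes from a uniformly chosen pending pull. Since $N$ is a function of the history, arrival times have the same conditional law under $P_\sigma$ and $Q$.

An arriving reward has conditional mean $\frac12+\sigma\varepsilon X(u-)/N(u-)$ under $P_\sigma$, and $\frac12$ under $Q$. The chain rule, convexity and $\mathrm{kl}(\frac12+z,\frac12)\le4z^2$ give

$$\mathrm{KL}(P_\sigma\|Q)\le\frac{4\varepsilon^2}{d}\int_1^{T+1}\mathbb E\,\frac{X(u)^2}{N(u)}\,du,\qquad 0/0:=0 .$$

Fix $u$, and let $w_s=e^{-(u-s)/d}$ and $\bar N=\sum_{s\le u}w_s$. The terms $x_s\mathbf 1\{s+E_s>u\}-v_{s,1}w_s$ are martingale differences in $s$, for the filtration that reveals each pull together with its reward and $E_s$. Their second moments are at most $w_s$. By Cauchy–Schwarz,

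$$\mathbb EX(u)^2\le2\bar N+2\bar N\sum_{s\le u}w_s\,\mathbb E|v_{s,1}|.$$

Also $X^2/N\le N$, and $\mathbb P(N(u)<\bar N/2)\le e^{-\bar N/8}$ by the Chernoff bound. Hence

$$\mathbb E\frac{X(u)^2}{N(u)}\le\frac{2\,\mathbb EX(u)^2}{\bar N}+\frac{\bar N}2e^{-\bar N/8}\le6+4\sum_{s\le u}w_s\,\mathbb E|v_{s,1}|.$$

Integrating gives $I\le\varepsilon^2(24T/d+16V)$. If $F\le\Delta T/4$, then $V\le C\varepsilon T$, so $I\le24c_0^2+Cc_0^3$. For small $c_0$ this contradicts Lemma 11. Thus $F>\Delta T/4\ge c\varepsilon T$. ∎

### A.2 Proof of Theorem 6

We set up a family of instances and then prove one bound for each term of $\Phi$.

*Part 1: The instances and an information bound*

Let $\delta\le1/8$, and let $\pi$ be a distribution on $\{1,\dots,d\}$ with $\max_j\pi_j\le1/m$, where $m\ge1$.

- An unfavored arm has delay $0$. Its raw reward is $\mathrm{Exp}(1)$ with probability $\frac12$, and $0$ otherwise.
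- A favored arm has raw reward $\mathrm{Exp}(1)$ with probability $\frac12+\delta$, and $0$ otherwise. Independently, its delay is $0$ with probability $1/(1+2\delta)$, and is drawn from $\pi$ otherwise.

Every pull thus delivers a nonzero reward at once with probability $\frac12$. A favored pull delivers one at lag $j\ge1$ with probability $\delta\pi_j$.

A raw reward $Z$ yields the actual reward $\min\{Z/H,1\}$, where $H=C_1\log T$. So $\mu^+-\mu^-=\delta(1-e^{-H})/H\le\delta$.

We analyze the run in which the cap at $1$ is removed, keeping the target $p^*$ of the capped instance and writing $Y_t$ in raw units. The two runs differ with probability at most $LTe^{-H}$, so their expected regrets differ by at most $2T^4e^{-H}$. In Parts 2 and 3 we have $\delta n\ge c_0$ for a constant $c_0$ independent of $C_1$. For large $C_1$, the difference is then at most $k\Delta n/8$. Consequently,

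$$F>k\Delta n/4\text{ in the uncapped run}\ \Longrightarrow\ \max_\sigma\mathbb E[\mathrm{FR}_T]\ge cL\delta n/\log T.\tag{3}$$

For a random count $N$, let $\Gamma[N]$ be the law of a sum of $B+N$ independent $\mathrm{Exp}(1)$ variables, where $B\sim\mathrm{Bin}(L,\frac12)$ is independent of $N$.

**Lemma 12.** *Let $N$ be a sum of independent Bernoulli variables with parameters at most $h\le\frac12$, and let $x=\mathbb EN$. If $x,x'\in[0,L]$, then*

$$\mathrm{KL}\big(\Gamma[N]\,\|\,\Gamma[\mathrm{Po}(x')]\big)\le C\big(h^2+(x-x')^2/L\big).$$

*Proof.* Write $P=\Gamma[N]$, $P'=\Gamma[\mathrm{Po}(x)]$ and $P''=\Gamma[\mathrm{Po}(x')]$.

We first compare $P'$ with $P''$. Reveal $b=\max\{B,1\}$, which can only increase the divergence. Given $b$ and the Poisson count $j$, let $w_j(y)$ be the density of the sum on $y>0$, and put $\varrho_j=w_{j+1}/w_j$. For $b\ge2$ we have $\varrho_j=y/(b+j)$. For $b=1$, the law mixes gamma shapes $j$ and $j+1$ in the ratio $1:L$, so $\varrho_j\le1+y$.

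Let $l(x)=\log\sum_je^{-x}x^jw_j(y)/j!$, and let $\langle\cdot\rangle$ average over $j$ with weights proportional to these summands. Then

$$-l''(x)=\langle\varrho_j\rangle^2-\langle\varrho_j\varrho_{j+1}\rangle\le\langle\varrho_j(\varrho_j-\varrho_{j+1})\rangle\le(1+y)^2/b^3 .$$

On the atom $y=0$, the log-likelihood is affine in $x$. The score $l'(x)$ has mean zero under $P'$, so Taylor's formula gives

$$\mathrm{KL}(P'\|P'')\le\tfrac12(x-x')^2\,\mathbb E\frac{(1+y)^2}{b^3}\le\frac{C(x-x')^2}{L}.$$

The last step uses $\mathbb E[(1+y)^2\mid b]\le CL^2$ and $\mathbb Eb^{-3}\le CL^{-3}$.

If $x=0$, then $P=P'$ and we are done. Otherwise we use two published bounds for a Bernoulli sum with parameters $h_i$ and mean $x$. Its density ratio to $\mathrm{Po}(x)$ is at most $(1-\max_ih_i)^{-1}$ [3, Theorem 1]. Its divergence from $\mathrm{Po}(x)$ is at most $x^{-1}\sum_ih_i^3/(1-h_i)$ [7, Theorem 1].

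Both bounds pass through the kernel $\Gamma$. Hence $dP/dP'=1+u$ with $|u|\le1$, and $\mathrm{KL}(P\|P')\le2h^2$. Since $(1+u)\log(1+u)-u\ge u^2/3$, we get $\mathbb E_{P'}u^2\le6h^2$.

The laws $P'$ and $P''$ are equivalent. With $z=\log(dP'/dP'')$,

$$\mathrm{KL}(P'\|P'')=\mathbb E_{P'}[z-1+e^{-z}]\ge\tfrac13\mathbb E_{P'}\min\{z^2,|z|\}.$$

As $|uz|\le u^2+\min\{z^2,|z|\}$, we conclude that

$$\mathrm{KL}(P\|P'')=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P'')+\mathbb E_{P'}[uz]\le8h^2+4\,\mathrm{KL}(P'\|P'').\qquad∎$$

Let $\mathcal G_t$ contain $\sigma$, the history through $A_t$, and the origin and value of every nonzero reward that arrived before round $t$. The learner's choices depend only on revealed quantities, so the likelihood factorizes over pulls. Given $\mathcal G_t$, the earlier pulls that have not delivered are therefore independent. A favored one of age $j$ delivers in round $t$ with probability

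$$h_j=\frac{\delta\pi_j}{\frac12-\delta\sum_{i<j}\pi_i}\le4\delta\pi_j .$$

Thus $Y_t$ has conditional law $\Gamma[N_t]$, where $N_t$ is a Bernoulli sum with parameters at most $4\delta/m$ and mean $\Lambda_t\le L$.

Let $\phi_s$ be the number of favored arms in $A_s$, with $\phi_s=0$ for $s\notin[T]$. Put $r_t=\delta\sum_j\pi_j\phi_{t-j}$. The difference $\Lambda_t-r_t$ is a sum, over favored pulls of age $j\ge1$, of the terms $h_j\mathbf 1\{\text{not yet delivered}\}-\delta\pi_j$. These are martingale differences when the pulls and their outcomes are revealed in order of play. Hence

$$\mathbb E(\Lambda_t-r_t)^2\le L\sum_jh_j^2\le16\delta^2L/m.\tag{4}$$

We allow the predictor to receive *advice*. This consists of $J$ symbols from a finite alphabet $\mathcal A$, issued at fixed times, each a function of $\sigma$ and the preceding history. Let $\hat r_t\in[0,L]$ be a function of the history and advice preceding $Y_t$. Define $Q$ by running the same learner, drawing the advice uniformly, and drawing $Y_t$ from $\Gamma[\mathrm{Po}(\hat r_t)]$.

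**Lemma 13.** *For each $\sigma$, the law $P_\sigma$ of the history and advice over $n$ rounds satisfies*

$$\mathrm{KL}(P_\sigma\|Q)\le J\log|\mathcal A|+\frac{C\delta^2n}{m}+\frac CL\sum_{t\le n}\mathbb E(\hat r_t-\Lambda_t)^2 .$$

*Proof.* Apply the chain rule. Actions contribute nothing, and each advice symbol contributes $\log|\mathcal A|$. By convexity, the contribution of $Y_t$ can only grow when we condition on $\mathcal G_t$. Lemma 12 then bounds it. ∎

*Part 2: The term $\min(\sqrt{KdT},K^{1/3}T^{2/3})$*

Take $\pi$ uniform on $[d]$, $m=d$, $n=T$, no advice, and

$$\delta=c_0\min\{\sqrt{Kd/T},\,(K/T)^{1/3}\}.$$

With $A_s=\emptyset$ for $s\le0$, define

$$x_{t,i}=\frac\delta{2d}\sum_{s=t-d}^{t-1}\big(\mathbf 1\{2i-1\in A_s\}-\mathbf 1\{2i\in A_s\}\big),$$

$$r_t(w)=\frac\delta{2d}\sum_{s=t-d}^{t-1}|A_s\cap[2k]|+\langle w,x_t\rangle .$$

Then $r_t(\sigma)=r_t$, and $r_t(w)\in[0,\delta L]$ for $w\in[-1,1]^k$. Also $\|x_t\|_2^2\le\|x_t\|_\infty\|x_t\|_1\le\delta^2L$.

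Each summand of $x_{t,i}$ is $v_{s,i}$ plus a martingale difference, and the second moments of these differences sum over $i$ to at most $L$. By Cauchy–Schwarz and $|v_{s,i}|\le1$,

$$\sum_t\mathbb E\|x_t\|_2^2\le\delta^2(LT/d+V).\tag{5}$$

Let $\hat r_t=r_t(w_t)$, where $w_t$ follows projected gradient descent on $[-1,1]^k$ from $w_1=0$. The step size is $\beta/L$ for a constant $\beta\ge1$, and the gradient is $g_t=(\hat r_t-Y_t+L/2)x_t$. Telescoping $\|w_t-\sigma\|_2^2$ gives

$$\sum_t\langle g_t,w_t-\sigma\rangle\le\frac{kL}{2\beta}+\frac\beta{2L}\sum_t\|g_t\|_2^2 .$$

Given $\mathcal G_t$, the variable $Y_t-L/2$ has mean $\Lambda_t$ and variance at most $3L$. Put $a_t=\hat r_t-\Lambda_t$. Using (4),

$$\mathbb E\langle g_t,w_t-\sigma\rangle=\mathbb E[a_t(\hat r_t-r_t)]\ge\tfrac12\mathbb Ea_t^2-8\delta^2L/d,$$

$$\mathbb E\|g_t\|_2^2\le\delta^2L\,\mathbb Ea_t^2+3L\,\mathbb E\|x_t\|_2^2 .$$

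If $\beta\delta^2\le\frac12$, it follows that

$$\frac1L\sum_t\mathbb Ea_t^2\le\frac{2k}\beta+\frac{6\beta}L\sum_t\mathbb E\|x_t\|_2^2+\frac{32\delta^2T}d .$$

Suppose $F\le k\Delta T/4$. Then $V\le CL\delta T$ by Lemma 11 and (2). Lemma 13 and (5) give

$$I\le Ck/\beta+C\beta(\delta^2T/d+\delta^3T)\le Ck(1/\beta+\beta c_0^2).$$

Choose $\beta$ large and then $c_0$ small, so that $I\le k/8$. This contradicts Lemma 11, and (3) yields

$$\max_\sigma\mathbb E[\mathrm{FR}_T]\ge cL\min\{\sqrt{KdT},K^{1/3}T^{2/3}\}/\log T.\tag{6}$$

*Part 3: The term $Kd$*

Let $\nu=\lceil C_2\log T\rceil$. If $d\le\nu$, then (6) is already at least $cLKd/\log^2T$, because $T\ge K$.

Otherwise let $m=\lfloor d/(\nu+1)\rfloor$. Let $\pi$ be the law of $m$ plus a sum of $\nu$ independent uniform variables on $\{0,\dots,m-1\}$. It is supported in $[m,d]$ and satisfies $\max_j\pi_j\le1/m$. Set

$$\delta=c_0,\qquad J=\lfloor c_1k/\log^2T\rfloor,\qquad n=\min\{T,(J+1)m\}.$$

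Cut the first $n$ rounds into intervals of length $m$. On the first interval $r_t=0$, and we predict $0$. On a later interval starting at $t_0$, all values of $r_t$ are determined by $\sigma$ and the actions before $t_0$, since every lag is at least $m$.

Let $\nabla$ be the forward difference. Applied to the uniform mass function, it gives a sequence of $\ell_1$ norm $2/m$. Hence $|\nabla^ir_t|\le L(2/m)^i$ for $i\le\nu$. For $0\le j<m$, Newton's formula gives

$$\Big|r_{t_0+j}-\sum_{i<\nu}\binom ji\nabla^ir_{t_0}\Big|\le\binom j\nu L(2/m)^\nu\le\frac{L2^\nu}{\nu!}.$$

The advice at $t_0$ lists the numbers $m^i\nabla^ir_{t_0}$ for $i<\min\{\nu,m\}$, rounded to multiples of $2^{-\nu}$. Thus $\log|\mathcal A|\le C\nu^2$. Let $\hat r_t$ be the resulting Newton sum, clipped to $[0,L]$. Rounding adds an error of at most $e2^{-\nu}$, so $|\hat r_t-r_t|\le c_0/T$ when $C_2$ is large. By (4) and Lemma 13,

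$$I\le CJ\nu^2+Cc_0^2(J+1).$$

Choosing $c_0$, then $C_2$, then $c_1$ makes this at most $k/8$. Since $n\ge c\min\{T,Kd\}/\log^3T$, Lemma 11 and (3) give regret at least $cL\min\{T,Kd\}/\log^4T$.

*Part 4: The term $(1-q)T$*

Let $q<1$ and $\delta=(1-q)/2$. Unfavored arms have $\mathrm{Bernoulli}(\frac12)$ rewards and no delay. Favored arms have $\mathrm{Bernoulli}(\frac12+\delta)$ rewards. Independently, their delay is $0$ with probability $1/(1+2\delta)\ge q$, and infinite otherwise.

Every pull now delivers $1$ at once with probability $\frac12$, and nothing else. So $I=0$, and Lemma 11 gives regret at least $cL(1-q)T$.

All instances in Parts 2–4 lie in $\mathcal E(q,d)$ and have reward-independent delays. The largest of the three bounds proves the theorem. ∎

### A.3 Proof of Theorem 7

We may assume $U\le T$. Take the instance of Part 2 above with $\sigma=1$, $d=\lceil\sqrt T\rceil$ and $\delta=c_0/\sqrt U$. Compare it with the *null* instance, which has no delays and gives both arms the raw reward law $\Gamma[\mathrm{Po}(\delta/2)]$. The uncapped null run is exactly the law $Q$ of Lemma 13 with $\hat r_t=\delta/2$.

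Modify the learner so that it switches permanently to $(\frac12,\frac12)$ just before $\sum_t|v_{t,1}|$ would exceed $4U$. On the capped null instance this sum is the regret. By Markov's inequality, no switch occurs there with probability at least $3/4$.

On the delayed instance, $r_t-\delta/2=x_{t,1}$ for $t>d$, and $|r_t-\delta/2|\le\delta$ always. For the modified learner, (4), (5) and Lemma 13 give

$$\mathrm{KL}(P_1\|Q)\le C\delta^2(d+T/d+U)\le Cc_0^2 .$$

For small $c_0$, Pinsker's inequality bounds the total variation by $1/12$. Every raw reward exceeds $H$ with probability at most $2e^{-H/2}$. For large $C_1$, capping therefore alters each of the two runs with probability at most $1/12$.

So on the capped delayed instance, the original learner has $\sum_t|v_{t,1}|\le4U$ with probability at least $\frac12$. On this event $\mathrm{FR}_T\ge\Delta T-4U$. The claim follows from $\Delta\ge c\delta/\log T$. ∎

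### A.4 Proof of Theorem 8

**Lemma 14.** *For every $p=p^*(\hat\mu)$ and $z\in\mathbb R^K$,*

$$\frac{cL}K\|\Pi z\|_2^2\le z^\top\boldsymbol\Sigma(p)z\le2\sum_ap_az_a^2,\qquad\boldsymbol\Sigma(p)\mathbf 1=0 .$$

*Proof.* Fix the groups. During rounding, each coordinate is a martingale and each product of two distinct coordinates is a supermartingale. So the marginals are $p$ and distinct arms have nonpositive covariance. As the marginals do not depend on the groups, $\boldsymbol\Sigma$ is the average of the conditional covariance matrices.

Since $|A|=L$, we have $\boldsymbol\Sigma\mathbf 1=0$. Hence $z^\top\boldsymbol\Sigma z=\sum_{a<b}|\boldsymbol\Sigma_{ab}|(z_a-z_b)^2$, which gives the upper bound.

Two given arms share a group with probability at least $g/(4K)\ge c/L$. Suppose they do. If $g>2$, the group has mass at most $1$, so at most one of the two is selected and their covariance is $-p_ap_b$. If $g=2$, their first step lowers the expected product by $\min\{p_a,1-p_b\}\min\{p_b,1-p_a\}$. In both cases the conditional covariance is at most $-cL^2/K^2$. Thus $|\boldsymbol\Sigma_{ab}|\ge cL/K^2$, which gives the lower bound. ∎

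*Part 1: The estimation error in one epoch*

Put $\varepsilon=1-q$, $h_a(j)=\mathbb E[R_{t,a}\mathbf 1\{D_{t,a}=j\}]$ and $\mu'=\sum_{j<m}h(j)$. Then $\|\mu-\mu'\|_\infty\le\varepsilon$ and $\sum_{j\ge m}h_a(j)\le\varepsilon$. Let $b_t=\sum_{u\le t}\langle p_u,h(t-u)\rangle$. Let $\mathcal F_u$ contain all selections, rewards and delays of rounds up to $u$, whether observed or not.

For a finitely supported function $\varphi$ on the rounds with values in $\{0,\pm1\}$, set $\varphi(\infty)=0$. Let $\zeta_u(\varphi)$ be $\sum_{a\in A_u}R_{u,a}\varphi(u+D_{u,a})$ minus its conditional mean given $\mathcal F_{u-1}$. Then

$$\sum_t\varphi(t)(Y_t-b_t)=\sum_u\zeta_u(\varphi).$$

By independence across arms and Lemma 14, the conditional variance of $\zeta_u(\varphi)$ is at most $2\sum_ap_{u,a}\mathbb P(u+D_{u,a}\in\operatorname{supp}\varphi)$. Since $p_{u,a}\le\rho L/K$,

$$\sum_u\mathbb E\zeta_u(\varphi)^2\le2\rho L\,|\operatorname{supp}\varphi|.\tag{7}$$

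Fix a completed epoch $i$. Let $\xi_s=\mathbf 1_{A_s}-p$, $\varphi_s=\mathbf 1_{[s,s+m)}-\mathbf 1_{[s-m,s)}$ and $\beta_s=\sum_t\varphi_s(t)b_t$. Given $\mathcal F_{\tau-1}$, the rounds of the epoch are i.i.d., each $\beta_s$ is fixed, and $\xi_s\zeta_s(\varphi_s)$ has mean $\boldsymbol\Sigma\mu'$. With $s$ ranging over $\mathcal T$,

$$\begin{aligned}\sum_s\xi_sW_s-n\boldsymbol\Sigma\mu'={}&\sum_s\xi_s\beta_s+\sum_s\xi_s\sum_{u<s}\zeta_u(\varphi_s)\\&+\sum_s\big(\xi_s\zeta_s(\varphi_s)-\boldsymbol\Sigma\mu'\big)+\sum_s\sum_{u>s}\xi_s\zeta_u(\varphi_s).\end{aligned}$$

The first three sums consist of martingale differences in $s$. In the fourth, only $u<s+m$ contributes, so both indices lie in the epoch. Distinct pairs $(s,u)$ are orthogonal, because some round appears in exactly one of the four centered factors.

We have $\|\xi_s\|_2^2\le2L$. By (7), each of the last three sums has second moment at most $CL^2mn$. The first has second moment at most $2L\,\mathbb E\sum_s\beta_s^2$.

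To bound $\beta_s$, set $p_0=0$ and note that

$$b_t-b_{t-1}=\sum_{\tau'}\langle p_{\tau'}-p_{\tau'-1},h(t-\tau')\rangle,$$

where $\tau'$ ranges over the first rounds of epochs $1,\dots,i$. Over the rounds $t>\tau+m$ of the epoch, all these lags exceed $m$. The absolute increments of $b_t$ there sum to at most $2iL\varepsilon$. The sequence $\beta_s$ is the convolution of these increments with a triangular kernel of height $m$ and width $2m-1$. By Young's inequality, $\sum_s\beta_s^2\le8m^3i^2L^2\varepsilon^2$.

Lemma 14 gives $\boldsymbol\Sigma^+\boldsymbol\Sigma=\Pi$ and $\|\boldsymbol\Sigma^+\|\le CK/L$. Therefore

$$\frac1K\mathbb E\|\hat\theta-\Pi\mu'\|_1\le C\Big(\sqrt{\frac{Km}n}+\frac{i\varepsilon\sqrt{KLm^3}}n\Big).$$

For $t\in\mathcal T$ we have $|b_t-\langle p,\mu'\rangle|\le\rho L\varepsilon$. Applying (7) to $\mathbf 1_{\mathcal T}$ gives $\mathbb E|\bar y-\langle p,\mu'\rangle|\le\rho L\varepsilon+\sqrt{2\rho L/n}$. Formula (1) returns $\mu'$ on the inputs $\Pi\mu'$ and $\langle p,\mu'\rangle$. Using $p_a\le\rho L/K$ once more,

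$$\frac1K\mathbb E\|\hat\mu-\mu\|_1\le C\Big(\varepsilon+\sqrt{\frac{Km}n}+\frac{i\varepsilon\sqrt{KLm^3}}n\Big).\tag{8}$$

*Part 2: Summing over epochs*

Assumption 1 implies

$$\|p^*(\hat\mu)-p^*(\mu)\|_1\le\frac{2LM}{K\lambda}\|\hat\mu-\mu\|_1.\tag{9}$$

The first epoch costs at most $CLKm$. Epoch $i+1$ lasts at most $3\cdot2^iKm$ rounds, and every completed epoch has $2^iKm\le T$. By (8) and (9),

$$\mathbb E[\mathrm{FR}_T]\le CL\Big(Km+\varepsilon T+\sqrt{KmT}+\varepsilon\sqrt{KLm^3}\log^2(T/K)\Big).$$

Since $Km^3\le8T$ and $2L\le K$, the last term in parentheses is at most $2\varepsilon\sqrt{KT}\log^2(T/K)\le C\varepsilon T$. Finally, $m\le2d$ and $Km\le2\sqrt{KdT}$. ∎

### A.5 Proof of Theorem 9

Exploration costs at most $8Ln\ell\le CL(Kd+K^{1/3}T^{2/3})\log T$. We may assume that it ends before round $T$. Put $\varepsilon=1-q$ and write

$$z_i=\langle\mathbf 1_{S_i},\mu\rangle+\iota_i+\eta_i,\qquad\eta_i=z_i-\mathbb E[z_i\mid S_1,\dots,S_{2n}].$$

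Given the sets, the pulls are independent. Averaged over the sets, at most $L$ rewards are expected to arrive per round. Hence $\mathbb E\eta_i^2\le L/\ell$.

The bias has the form $\iota_i=\sum_{j=0}^{i-1}\langle\mathbf 1_{S_{i-j}},w(j)\rangle$ for deterministic vectors $w(j)$. Since $\ell\ge d$, only delays above $d$ contribute to it. Thus $-\varepsilon\le w_a(0)\le0$, while the $w_a(j)$ for $j\ge1$ are nonnegative and sum to at most $\varepsilon$.

The covariance of $\mathbf 1_{S_i}$ is $v\Pi$, where $v=\frac{L(K-L)}{K(K-1)}\in[\frac L{2K},\frac LK]$. It follows that $\operatorname{Var}\iota_i\le2L\varepsilon^2$ and $\mathbb E|\iota_i|\le2L\varepsilon$. Moreover, $\mathbb E\iota_i$ is nondecreasing in $i$, with total increase at most $L\varepsilon$.

Let $x_i=\mathbf 1_{S_{2i}}-\mathbf 1_{S_{2i-1}}$ and $e_i=z_{2i}-z_{2i-1}-\langle x_i,\mu\rangle$. These bounds give

$$\mathbb E\sum_{i\le n}e_i^2\le CnL(1/\ell+\varepsilon^2)+L^2\varepsilon^2\le CnL(1/\ell+\varepsilon^2).$$

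We use the matrix Chernoff bound [14] in the following form. Consider a sum of independent positive semidefinite matrices of dimension at most $K$ and norm at most $R$, whose expectation has least eigenvalue $\omega$. The sum has an eigenvalue below $\omega/2$ with probability at most $Ke^{-\omega/(8R)}$.

Apply this to $\sum_ix_ix_i^\top$ on $\mathbf 1^\perp$, with $R=2L$ and $\omega=2nv\ge nL/K$. Outside an event of probability $1/T$,

$$\|\hat\theta-\Pi\mu\|_2^2\le\frac{2K}{nL}\sum_ie_i^2 .$$

By (1),

$$\frac1K\|\hat\mu-\mu\|_1\le\Big(\frac1{\sqrt K}+\frac{\|p\|_2}L\Big)\|\hat\theta-\Pi\mu\|_2+\frac{|\bar y-\langle p,\mu\rangle|}L .$$

Here $\mathbb E\|p\|_2^2\le L^2/K+L/(2n)\le2L^2/K$ and $\mathbb E|\bar y-\langle p,\mu\rangle|\le2L\varepsilon+\sqrt{L/\ell}$. Use Cauchy–Schwarz outside the exceptional event and clipping on it. This gives

$$\tfrac1K\mathbb E\|\hat\mu-\mu\|_1\le C(\ell^{-1/2}+\varepsilon+1/T).$$

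By (9), the remaining rounds cost at most $CL(K^{1/3}T^{2/3}+\varepsilon T)$. ∎

### A.6 Proof of Corollary 10

For the upper bound, apply Theorem 3 with $q=1-d^{-\alpha}$. Take $d=\lceil T^{1/(2\alpha+1)}\rceil$ if $\alpha\ge1$, and $d=\lceil T^{2/3}\rceil$ if $\frac12\le\alpha<1$.

For the lower bound with $\alpha\ge1$, use Part 2 of Appendix A.2 with $d=\lfloor T^{1/(2\alpha+1)}\rfloor$, decreasing $c_0$ so that $c_0\le1/(2\sqrt K)$. Those instances have delays at most $d$, and

$$\mathbb P(D_{t,a}>0)\le2\delta\le\sqrt{d/T}\le d^{-\alpha}.$$

They therefore satisfy the tail condition, and (6) gives the claim. For $\alpha<1$, the class contains the class for $\alpha=1$. ∎
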